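\documentclass[leqno,12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A short completeness proof for the S5-style logics of proof and knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In [Ann. Pure Appl. Logic 2019], Lewitzka showed that the modal logic $L5$ and eight epistemic extensions of it are sound and strongly complete w.r.t. classes of intuitionistic general frames. His proof first obtains an algebraic countermodel and then represents it by prime filters. We give a short, self-contained proof of the same theorem that needs no algebraic semantics and no substitution principle. The truth conditions for implication, proof and knowledge all come from one application each of the prime extension lemma of intuitionistic logic. The argument also yields strong completeness of the intuitionistic epistemic logics $IEL^-$ and $IEL$ w.r.t. Lewitzka's frames. Finally, we show that the S5-style logics remain complete if every upper set is a proposition and knowledge is given by an accessibility relation.
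\end{abstract}

\section{Introduction}

In a series of papers \cite{lewjlc, lewint, lewigpl, lew}, Lewitzka developed classical modal logics in which $\square\varphi$ says that $\varphi$ has an intuitionistic proof, and $K\varphi$ says that $\varphi$ is believed or known. The main theorem of \cite{lew} (Theorem 4.6 and Corollary 4.8 there) concerns the S5-style systems $L5$, $EL5^-$, $EL5$, $EkL5^-$ and $EkL5$, $k\in\{4,5,6\}$. If $\mathcal{L}$ is one of them and $\Phi\cup\{\chi\}$ is any set of formulas of its language, then
\begin{equation}\label{main}
\Phi\vdash_\mathcal{L}\chi\ \Leftrightarrow\ \Phi\Vdash_\mathcal{L}\chi,
\end{equation}
where $\Vdash_\mathcal{L}$ is consequence over the general frames associated with $\mathcal{L}$.

The known proof of completeness has four stages. First, strict equivalence $\square(\varphi\leftrightarrow\psi)$ is shown to obey a substitution principle \cite[Lemma 2.1]{lewigpl}. Second, formulas are identified modulo strict equivalence, and the quotient is shown to be a Heyting algebra with an ultrafilter and suitable operators. This gives algebraic completeness, see \cite{lewigpl} and \cite[Theorem 3.16]{lew}. Third, some filter theory is developed, with the help of another quotient \cite[Lemma 3.9]{lew}. Fourth, the algebraic model is turned into a frame of prime filters, and the epistemic conditions are transferred one at a time \cite[Theorem 4.7]{lew}. Kripke completeness of $L5$ had been obtained along the same route in \cite{lewint}, and the later multi-agent extensions \cite{lewacc} are again based on Heyting algebras. We know of no published proof of \eqref{main} that avoids this route.

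In this paper, we replace the four stages by one observation. Let $t$ be a prime theory that contains all consequences of $\Phi$, and take as worlds the prime theories extending $r=\{\varphi\mid\square\varphi\in t\}$. For each world $w$ and each formula $\alpha$, the sets
\begin{equation*}
\{\varphi\mid\alpha\rightarrow\varphi\in w\},\qquad \{\varphi\mid\square\varphi\in w\},\qquad \{\varphi\mid K\varphi\in w\}
\end{equation*}
are again theories extending $r$. So each of them is the intersection of the worlds that contain it, and these three statements are the truth conditions for $\rightarrow$, $\square$ and $K$. As no quotient is formed, no operation has to be proved well-defined. The propositions believed at a world are defined as those that include a certain set of worlds, so they form a filter automatically. Only one modal formula is derived from the axioms, namely distribution of $\square$. The additional epistemic axioms are treated once, for soundness and completeness together.

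The tools are classical. Prime theories give the textbook completeness proof for intuitionistic propositional logic IPC, see \cite{chazak}. We handle $K$ by the canonical relation of intuitionistic modal logic \cite{bozdos}, as Artemov and Protopopescu \cite{artpro} do for $IEL$. Keeping only worlds that agree on boxed formulas is the usual way to deal with a global modality \cite[Section 7.1]{brv}. Moreover, a picture of prime theories above a set of proved propositions, including our condition (R1) below, is used informally in \cite[Section 2]{lew} to motivate the axioms. Our contribution is to show that this picture, combined with those tools, already proves \eqref{main}. The resulting frame is essentially Lewitzka's; the saving lies in its construction and verification.

Sections 2 and 3 contain the whole proof of \eqref{main}. We assume only Zorn's Lemma and the soundness of IPC for Kripke models. Sections 4 and 5 draw further consequences.

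\section{Axiomatization and prime theories}

The set $Fm$ of formulas is generated from an infinite set $V$ of variables by $\bot,\wedge,\vee,\rightarrow,\square$ and $K$. We put $\neg\varphi:=\varphi\rightarrow\bot$, $\top:=\neg\bot$ and $\square\Phi:=\{\square\varphi\mid\varphi\in\Phi\}$. The axioms of $EL5^-$ are the instances of the following schemes.

\medskip
\begin{tabular}{ll}
(INT) & substitution-instances of theorems of IPC\\
(A1) & $\square(\varphi\vee\psi)\rightarrow(\square\varphi\vee\square\psi)$\\
(A2) & $\square\varphi\rightarrow\varphi$\\
(A3) & $\square(\varphi\rightarrow\psi)\rightarrow\square(\square\varphi\rightarrow\square\psi)$\\
(A4) & $\square\varphi\rightarrow\square\square\varphi$\\
(A5) & $\neg\square\varphi\rightarrow\square\neg\square\varphi$\\
(KBel) & $K(\varphi\rightarrow\psi)\rightarrow(K\varphi\rightarrow K\psi)$\\
(CoRe) & $\square\varphi\rightarrow\square K\varphi$
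\end{tabular}

\medskip\noindent There are five \textit{optional principles}; (NB) combines the schemes (PNB) and (NNB) of \cite{lew}.

\medskip
\begin{tabular}{ll}
(IntRe) & $K\varphi\rightarrow\neg\neg\varphi$\\
(E4) & $K\varphi\rightarrow KK\varphi$\\
(E5) & $\neg K\varphi\rightarrow K\neg K\varphi$\\
(NB) & $K\varphi\rightarrow\square K\varphi$ and $\neg K\varphi\rightarrow\square\neg K\varphi$\\
(IntCo) & $\varphi\rightarrow K\varphi$
\end{tabular}

\medskip\noindent From now on, $\mathcal{L}$ is $EL5^-$ with any selection of optional principles added as axioms. Selecting (E4) gives $E4L5^-$, selecting (E4) and (E5) gives $E5L5^-$, and selecting (NB) gives $E6L5^-$. The superscript $^-$ is removed when (IntRe) is selected as well. We also allow $\mathcal{L}=L5$, which has the $K$-free language and the axioms (INT) and (A1)--(A5). In that case, everything that concerns $K$, or the function $E$ below, is to be deleted from definitions and proofs.

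We write $\Phi\vdash_\mathcal{L}\chi$ if $\chi$ belongs to the smallest set that is closed under Modus Ponens (MP) and contains
\begin{itemize}
\item the members of $\Phi$ and the axioms of $\mathcal{L}$,
\item $\square\varphi$ for each axiom $\varphi$ of $\mathcal{L}$ (Axiom Necessitation, AN),
\item all formulas $\varphi\vee\neg\varphi$ (\textit{tertium non datur}, TND).
\end{itemize}
The formulas of the last item do not count as axioms for the purposes of AN.

\begin{definition}
A theory is a set of formulas that contains (INT) and is closed under MP. A theory $\Gamma$ is prime if $\bot\notin\Gamma$, and $\varphi\vee\psi\in\Gamma$ implies $\varphi\in\Gamma$ or $\psi\in\Gamma$. For a theory $\Gamma$ and a formula $\alpha$, we put
\begin{gather*}
\Gamma^\alpha:=\{\varphi\mid\alpha\rightarrow\varphi\in\Gamma\},\\
\Gamma^\square:=\{\varphi\mid\square\varphi\in\Gamma\},\qquad
\Gamma^K:=\{\varphi\mid K\varphi\in\Gamma\}.
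\end{gather*}
\end{definition}

Note that $\Gamma^\alpha$ is the smallest theory containing $\Gamma\cup\{\alpha\}$, because (INT) includes $\varphi\rightarrow(\alpha\rightarrow\varphi)$, $\alpha\rightarrow\alpha$ and $(\alpha\rightarrow(\varphi\rightarrow\psi))\rightarrow((\alpha\rightarrow\varphi)\rightarrow(\alpha\rightarrow\psi))$. The next lemma is standard and involves no modal axiom.

\begin{lemma}[Prime extension]\label{prime}
If $\Gamma$ is a theory and $\chi\notin\Gamma$, then there is a prime theory $w\supseteq\Gamma$ with $\chi\notin w$.
\end{lemma}

\begin{proof}
By Zorn's Lemma, choose $w$ maximal among the theories that extend $\Gamma$ and omit $\chi$. Since $\bot\rightarrow\chi\in w$, we have $\bot\notin w$. If $\alpha,\beta\notin w$, then maximality gives $\chi\in w^\alpha$ and $\chi\in w^\beta$. By (INT), $(\alpha\vee\beta)\rightarrow\chi\in w$. Hence $\alpha\vee\beta\notin w$.
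\end{proof}

\section{Relational semantics and completeness}

We recall the semantics of \cite[Section 4]{lew}.

\begin{definition}\label{frame}
A frame $(W,R,P,E,w_T)$ consists of
\begin{itemize}
\item a partial order $(W,R)$ with a least element $w_\bot$, in which every chain has an upper bound, together with a maximal element $w_T$; we write $R(w):=\{v\mid wRv\}$, and $Max(W)$ for the set of maximal elements;
\item a family $P$ of upper sets of $W$, the propositions;
\item a filter $E(w)$ on $(P,\subseteq)$ for each $w\in W$, such that $wRv$ implies $E(w)\subseteq E(v)$; here a filter is a non-empty subset of $P$ closed under $\cap$ and under supersets in $P$.
\end{itemize}
The family $P$ has to contain $\varnothing$ and $W$ and to be closed under $\cap$, $\cup$ and
\begin{equation*}
A\supset B:=\{w\mid R(w)\cap A\subseteq B\},\qquad KA:=\{w\mid A\in E(w)\}.
\end{equation*}
\end{definition}

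Let $\neg A:=A\supset\varnothing$. Let $\square A:=W$ if $w_\bot\in A$, that is, if $A=W$, and let $\square A:=\varnothing$ otherwise. A \textit{model} is a frame with an assignment $g\colon V\rightarrow P$. The set $\varphi^*\in P$ of worlds at which $\varphi$ is true is given by
\begin{gather*}
x^*=g(x),\quad \bot^*=\varnothing,\quad (\varphi\wedge\psi)^*=\varphi^*\cap\psi^*,\quad (\varphi\vee\psi)^*=\varphi^*\cup\psi^*,\\
(\varphi\rightarrow\psi)^*=\varphi^*\supset\psi^*,\quad (\square\varphi)^*=\square(\varphi^*),\quad (K\varphi)^*=K(\varphi^*).
\end{gather*}

An \textit{$\mathcal{L}$-frame} is a frame that satisfies, for each optional principle of $\mathcal{L}$, the condition in the middle column below, for all $w\in W$ and $A\in P$.\footnote{These are the conditions of \cite[Definitions 4.2 and 5.1]{lew}. The condition for (IntRe) is stated there for the systems $EkL5$ and is used for $EL5$ as well.}

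\begin{center}\small
\begin{tabular}{l|l|l}
 & condition & inclusion\\ \hline
(IntRe) & $A\in E(w)\Rightarrow Max(W)\cap R(w)\subseteq A$ & $KA\subseteq\neg\neg A$\\
(E4) & $A\in E(w)\Rightarrow KA\in E(w)$ & $KA\subseteq KKA$\\
(E5) & $(\forall v\in R(w)\colon A\notin E(v))\Rightarrow\neg KA\in E(w)$ & $\neg KA\subseteq K\neg KA$\\
(NB) & $E(w)=E(w_\bot)$ & $KA\subseteq\square KA$ and\\
 & & $\neg KA\subseteq\square\neg KA$\\
(IntCo) & $w\in A\Rightarrow A\in E(w)$ & $A\subseteq KA$
\end{tabular}
\end{center}

We write $\Phi\Vdash_\mathcal{L}\chi$ if $\chi$ is true at $w_T$ in every model on an $\mathcal{L}$-frame in which all members of $\Phi$ are true at $w_T$.

The inclusions in the table are just the optional principles, with a proposition $A$ in place of $\varphi$. The frame conditions say nothing more:

\begin{lemma}\label{table}
A frame satisfies a condition of the table iff the inclusions next to it hold for all $A\in P$.
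\end{lemma}

\begin{proof}
For (E4), (E5) and (IntCo), this is the definition of $K$ and $\neg$. For (IntRe), note that $w\in\neg\neg A$ iff $R(v)$ meets $A$ for every $v\in R(w)$. By Zorn's Lemma every world lies below a maximal one, so this is equivalent to $Max(W)\cap R(w)\subseteq A$. For (NB): if $E$ is constant, then $KA$ and $\neg KA$ belong to $\{\varnothing,W\}$ and are fixed by $\square$. Conversely, $KA\subseteq\square KA$ for all $A$ gives $E(w)\subseteq E(w_\bot)$, and equality follows by monotonicity.
\end{proof}

\begin{theorem}[Soundness]\label{sound}
In a model on an $\mathcal{L}$-frame, every axiom of $\mathcal{L}$ is true at every world. Moreover, $\Phi\vdash_\mathcal{L}\chi$ implies $\Phi\Vdash_\mathcal{L}\chi$.
\end{theorem}

\begin{proof}
For (INT), this is Kripke soundness of IPC. The other axioms are implications, and $(A\supset B)=W$ iff $A\subseteq B$, so we have to check inclusions. (A1) and (A2) are immediate from the definition of $\square A$. (A3) holds since $A\subseteq B$ implies $\square A\subseteq\square B$. (A4) and (A5) hold since $\square A$ and $\neg\square A$ belong to $\{\varnothing,W\}$. As each $E(w)$ is a filter, we have $KW=W$ and $K(A\supset B)\cap KA\subseteq KB$. The first gives (CoRe), and the second gives (KBel) because $K(A\supset B)$ is an upper set. Lemma \ref{table} covers the optional principles.

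It follows that the formulas supplied by AN are true everywhere, too. Finally, since $R(w_T)=\{w_T\}$, the formulas true at $w_T$ include TND and are closed under MP.
\end{proof}

Towards completeness, we call a prime theory $r$ a \textit{root} if

\medskip
\noindent (R1) $\varphi\in r$ implies $\square\varphi\in r$, and $\varphi\notin r$ implies $\neg\square\varphi\in r$;

\noindent (R2) $\varphi\in r$ implies $K\varphi\in r$, and $r$ contains all instances of (KBel).

\begin{theorem}\label{model}
Let $r$ be a root, let $W$ be the set of prime theories extending $r$, ordered by inclusion, and let $t$ be maximal in $W$. Then $W$ carries a model with $w_\bot=r$ and $w_T=t$ in which the formulas true at any world $w$ are exactly the members of $w$. If $r$ contains all instances of an optional principle, then the frame satisfies the corresponding condition.
\end{theorem}

\begin{proof}
The least element of $W$ is $r$, and the union of a non-empty chain in $W$ belongs to $W$. For a set $\Gamma$ of formulas, let $[\Gamma]:=\{w\in W\mid\Gamma\subseteq w\}$, and let $[\varphi]:=[\{\varphi\}]$. These are upper sets. Since the worlds are prime theories,
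\begin{equation}\label{lattice}
[\bot]=\varnothing,\quad[\top]=W,\quad[\varphi\wedge\psi]=[\varphi]\cap[\psi],\quad[\varphi\vee\psi]=[\varphi]\cup[\psi].
\end{equation}
We define
\begin{equation*}
P:=\{[\varphi]\mid\varphi\in Fm\},\qquad E(w):=\{A\in P\mid[w^K]\subseteq A\},\qquad g(x):=[x].
\end{equation*}
By its form, $E(w)$ is a filter on $P$. It grows with $w$, since $[w^K]$ shrinks.

By Lemma \ref{prime}, every theory $\Gamma\supseteq r$ satisfies
\begin{equation}\label{key}
\varphi\in\Gamma\ \Leftrightarrow\ [\Gamma]\subseteq[\varphi].
\end{equation}
Let $w\in W$. We know that $w^\alpha$ is a theory extending $r$, with $[w^\alpha]=R(w)\cap[\alpha]$. By (R1) and $\bot\notin w$, we have $w^\square=r$. By (R2), $w^K$ contains $r$ and is closed under MP, so it is a theory as well. Applying \eqref{key} to these three theories, we get
\begin{equation}\label{three}
\begin{array}{rclcl}
\alpha\rightarrow\varphi\in w&\Leftrightarrow&R(w)\cap[\alpha]\subseteq[\varphi]&\Leftrightarrow&w\in([\alpha]\supset[\varphi]),\\[2pt]
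\square\varphi\in w&\Leftrightarrow&W\subseteq[\varphi]&\Leftrightarrow&w\in\square[\varphi],\\[2pt]
K\varphi\in w&\Leftrightarrow&[w^K]\subseteq[\varphi]&\Leftrightarrow&w\in K[\varphi].
\end{array}
\end{equation}
By \eqref{lattice} and \eqref{three}, $P$ has the required closure properties, and $\varphi\mapsto[\varphi]$ obeys the recursion that defines $\varphi\mapsto\varphi^*$. So we have a model, and $\varphi^*=[\varphi]$ for all $\varphi$.

If $r$ contains all instances of an optional principle, then they are true at every world. Every $A\in P$ has the form $\varphi^*$, so the corresponding inclusions hold for all $A\in P$. Now apply Lemma \ref{table}.
\end{proof}

\begin{corollary}[Strong completeness]\label{complete}
$\Phi\Vdash_\mathcal{L}\chi$ implies $\Phi\vdash_\mathcal{L}\chi$.
\end{corollary}

\begin{proof}
Suppose $\Phi\nvdash_\mathcal{L}\chi$. By Lemma \ref{prime}, the theory $\{\varphi\mid\Phi\vdash_\mathcal{L}\varphi\}$ extends to a prime theory $t$ with $\chi\notin t$. By TND, $t$ contains $\varphi$ or $\neg\varphi$ for each $\varphi$, so no prime theory extends $t$ properly. We show that $r:=t^\square$ is a root below $t$.

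By AN, $r$ contains all axioms of $\mathcal{L}$. It is closed under MP, since (A3) and (A2) yield $\square(\varphi\rightarrow\psi)\rightarrow(\square\varphi\rightarrow\square\psi)\in t$. By (A2), $r\subseteq t$, so $\bot\notin r$. By (A1) and primeness of $t$, the theory $r$ is prime. If $\varphi\in r$, then $\square\varphi\in t$, so $\square\varphi\in r$ by (A4) and $K\varphi\in r$ by (CoRe). If $\varphi\notin r$, then $\neg\square\varphi\in t$, so $\neg\square\varphi\in r$ by (A5).

Theorem \ref{model} now provides a model on an $\mathcal{L}$-frame in which exactly the members of $t$ are true at $w_T$. As $\Phi\subseteq t$ and $\chi\notin t$, we get $\Phi\nVdash_\mathcal{L}\chi$.
\end{proof}

This finishes the proof of \eqref{main}.

\section{The same argument for $IEL^-$ and $IEL$}

Let $Fm_e$ be the set of $\square$-free formulas. Over $Fm_e$, the logic $IEL^-$ of \cite{artpro} has the axioms (INT), (KBel) and (IntCo), and $IEL$ has (IntRe) in addition. Derivations use MP, but neither AN nor TND. Following \cite[Section 5]{lew}, we interpret these logics in frames without $w_T$ that satisfy the condition for (IntCo) and, in the case of $IEL$, also the one for (IntRe). Formulas are now evaluated at $w_\bot$. The case $\Phi=\varnothing$ of the next result is \cite[Corollary 5.8]{lew}, where it is obtained from a separate algebraic completeness theorem.

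\begin{corollary}\label{iel}
Let $\mathcal{I}$ be $IEL^-$ or $IEL$, and let $\Phi\cup\{\chi\}\subseteq Fm_e$. Then $\Phi\vdash_\mathcal{I}\chi$ iff $\chi$ is true at $w_\bot$ in every model on an $\mathcal{I}$-frame in which all members of $\Phi$ are true at $w_\bot$.
\end{corollary}

\begin{proof}
The axioms are true everywhere by Theorem \ref{sound} (take any maximal world as $w_T$), and MP preserves truth at $w_\bot$. Conversely, let $\Phi\nvdash_\mathcal{I}\chi$. Lemma \ref{prime}, read over $Fm_e$, extends $\{\varphi\mid\Phi\vdash_\mathcal{I}\varphi\}$ to a prime theory $r$ omitting $\chi$. By (IntCo) and (KBel), $r$ satisfies (R2). In the proof of Theorem \ref{model}, (R1) is used only for $\square$, and $t$ only serves as $w_T$. Read over $Fm_e$, that proof therefore gives a model on an $\mathcal{I}$-frame in which exactly the members of $r$ are true at $w_\bot$.
\end{proof}

We also recover the embedding of \cite[Theorem 6.1]{lew}. Let $EL5^*$ be the system over $Fm$ that is defined like $EL5$, but with (IntCo) in place of (CoRe).

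\begin{corollary}
For $\Phi\cup\{\chi\}\subseteq Fm_e$, we have $\Phi\vdash_{IEL}\chi$ iff $\square\Phi\vdash_{EL5^*}\square\chi$.
\end{corollary}

\begin{proof}
Let $\Gamma:=\{\varphi\mid\square\Phi\vdash_{EL5^*}\varphi\}$. Then $\Gamma^\square$ contains $\Phi$ and, by AN, the axioms of $IEL$. By (A3) and (A2), it is closed under MP. This proves the implication from left to right. If $\Phi\nvdash_{IEL}\chi$, take a countermodel from Corollary \ref{iel} and choose any maximal world as $w_T$. There, $\square\Phi$ is true and $\square\chi$ is not. By Theorem \ref{sound}, $\square\chi$ is not derivable from $\square\Phi$ even in $EL5$ + (IntCo).
\end{proof}

\section{Final remarks}

In Theorem \ref{model}, we admitted only definable propositions because the frame conditions then hold with no further work. However, our definition of $E$ makes sense for arbitrary upper sets, and this leads to a strengthening of \eqref{main}. Call a frame \textit{full} if $P$ consists of all upper sets and each $E(w)$ has the form $\{A\in P\mid S(w)\subseteq A\}$ for an upper set $S(w)$. Such a frame is an ordinary Kripke frame with a second accessibility relation: $K\varphi$ is true at $w$ iff $\varphi$ is true throughout $S(w)$. For $L5$, where $E$ is absent, the following result goes back to \cite{lewint}.

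\begin{theorem}
Each logic $\mathcal{L}$ of Section 2 is sound and strongly complete w.r.t. the class of full $\mathcal{L}$-frames.
\end{theorem}

\begin{proof}
Soundness is contained in Theorem \ref{sound}. In the countermodel of Corollary \ref{complete}, put $S(w):=[w^K]$, let $P$ consist of all upper sets, and let $E(w):=\{A\in P\mid S(w)\subseteq A\}$. Since $w\subseteq v$ implies $S(v)\subseteq S(w)$, the function $E$ is monotonic and each $KA$ is an upper set. So this is a full frame. By \eqref{lattice} and \eqref{three}, we still have $\varphi^*=[\varphi]$. It remains to check the condition of each optional principle that belongs to $\mathcal{L}$.

(IntCo): We have $w\subseteq w^K$. So $w\in A$ implies $S(w)\subseteq R(w)\subseteq A$.

(IntRe): Let $v\in Max(W)\cap R(w)$. If $K\varphi\in w$, then $\neg\neg\varphi$ is true at $v$, and so is $\varphi$ by maximality. Hence $v\in S(w)$, and $v$ lies in every member of $E(w)$.

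(NB): If $K\varphi\in w$, then $K\varphi\in w^\square=r$. Hence $w^K=r^K$, and $E$ is constant.

(E4): Let $v\in S(w)$. If $K\varphi\in w$, then $KK\varphi\in w$, so $K\varphi\in v$. Hence $S(v)\subseteq S(w)$. Thus $S(w)\subseteq A$ implies $S(w)\subseteq KA$.

(E5): Let $w\in\neg KA$ and $v\in S(w)$. The theories $w^{K\varphi}$ with $\varphi\in v^K$ form a non-empty directed family, since $v^K$ is a theory and $K(\varphi\wedge\psi)\rightarrow(K\varphi\wedge K\psi)$ is true at $w$. None of them contains $\bot$: otherwise $\neg K\varphi\in w$, so $K\neg K\varphi\in w$ and $\neg K\varphi\in v$, contrary to $K\varphi\in v$. By Lemma \ref{prime}, their union extends to a world $u$. Then $w\subseteq u$ and $v^K\subseteq u^K$, so $u\notin KA$ and $S(u)\subseteq S(v)$. Hence $v\notin KA$. We have shown that the upper set $S(w)$ is disjoint from $KA$. Therefore $S(w)\subseteq\neg KA$, that is, $\neg KA\in E(w)$.
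\end{proof}

Our method depends on (A4) and (A5), which give (R1) and so make all worlds agree on boxed formulas. It says nothing about the systems of Lewitzka's hierarchy that lack one of these axioms. Those systems lie outside the scope of \eqref{main}, and for them we refer to the algebraic semantics of \cite{lewjlc, lewigpl, lew}.

\end{document}
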